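# The Lifetime of the Mean Field Theory of Echo State Networks under Worst-Case Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weights of an echo state network are fixed, so its input can be adapted to them. We determine how long the mean field equation for the variance of the network survives such inputs. We consider $N$ noiseless sigmoidal neurons with Gaussian weights, gain $g>1$ and $K=o(N/\log^2N)$ input channels. The source is bounded, has i.i.d. magnitudes, and may be modified by at most a fixed amount at each step. Away from two critical boundaries there are three regimes. If the mean field Lyapunov exponent $\lambda$ of the weakest allowed input is positive, the least time needed to produce a small fixed error is of order $\sqrt{N/K}$. If $\lambda<0$ but quiet stretches of that input are chaotic, this time is exponential in $\sqrt{N/K}$. If even these stretches are stable, it is infinite. In the first regime the set of reachable states has entropy asymptotic to $K\lambda T^2/2$ at times $\log N\ll T\ll\sqrt{N/K}$. Without a source, one input of amplitude $1/N$ can impose every sign pattern on $m$ Gaussian readouts in about $\sqrt{2m\log2/\lambda}$ steps, for $\log^2N\ll m\ll N$, and the constant is sharp.

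## I. Introduction.

Large networks that receive a signal through a few channels occur throughout neuroscience and machine learning. They are usually described by a few collective variables, on the assumption that the signal is independent of the couplings. Many signals are not. An input found by optimization, computed by a controller from a model, or chosen by an adversary depends on the network it drives. One would like to know whether the collective description still applies, and for how long.

We answer this question for echo state networks [1]. Massar and Massar [2] reduced these networks to a one dimensional recursion for a variance, and deduced from it a Lyapunov exponent. They observed that the variance is steady under many independent sources and fluctuates under a single one. They also pointed out that their theory is unchanged if the weights are redrawn at every step, so that it cannot detect any effect of keeping them fixed.

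For related mean field studies see e.g. [3–6], and [7, 8] for recent calculations of the Lyapunov spectrum. Rigorous Gaussian approximations are known for a fixed number of steps [9], for $o(\log N)$ steps of general Lipschitz iterations [10], and for polynomially many steps of particular algorithms [11]. These results concern a prescribed iteration and are not uniform over inputs.

Here we bound the error of the recursion uniformly over all inputs within a fixed distance of a bounded random source, for noiseless networks with Gaussian weights and gain above one. With $N$ neurons and $K\ll N/\log^2N$ channels, the recursion can fail only after an episode without average contraction whose length is of order $\sqrt{N/K}$. Conversely, a chaotic episode of that length can be used to break it. The lifetime of the theory is therefore the waiting time for such an episode. This gives three regimes, one of which exists only when the collective variable fluctuates.

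The square root has a simple origin. An input applied $k$ steps ago has been amplified by $e^{\lambda k}$, so about $\lambda k$ nats of each of its components are visible in the present state. Summing over the past gives $K\lambda T^2/2$ nats, and a macroscopic deviation costs of order $N$ nats. The difficulty is to justify this count when exponentially many trajectories share one matrix, and then to show that one of them really moves the collective variable.

## II. Echo State Networks.

The state $x(t)\in[-1,1]^N$ and the activation potentials $a(t)$ obey

$$x(t+1)=f(a(t)),\qquad a(t)=Wx(t)+Us(t),\qquad x(0)=x^\circ, \tag{1}$$

with input $s(t)\in\mathbb R^K$. The entries of $W$ and $U$ are independent, with laws $\mathcal N(0,g^2/N)$ and $\mathcal N(0,1)$, and $g>1$. The function $f$ is odd and $C^2$, with $f'(0)=1$ and $f(\infty)=1$. We assume that $f'$ is positive and strictly decreasing on $[0,\infty)$, and that $f''$ is bounded. The main example is $\tanh$.

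On $\mathbb R^N$ we use $\langle y,y'\rangle=N^{-1}\sum_iy_iy_i'$ and $\|y\|^2=\langle y,y\rangle$. Single bars and dots denote the usual Euclidean norm and product. The initial state is deterministic, with $\|x^\circ\|>0$ independent of $N$. Throughout,

$$n=\sqrt{N/K},\qquad n/\log N\to\infty .$$

The abbreviation w.h.p. means with probability tending to one as $N\to\infty$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $K$. We use Gaussian concentration, the extreme singular values of Gaussian matrices, Sudakov's minoration and McDiarmid's inequality in their textbook forms [12].

Put $A=3g$. W.h.p. $\|W\|_{\rm op}\le A$ and $\|U^{\mathsf T}U/N-I\|_{\rm op}=o(1)$. Consider two trajectories whose initial states differ by at most $\delta$ and whose inputs differ by at most $\delta'$. By induction,

$$\|x(k)-x'(k)\|\le\|a(k-1)-a'(k-1)\|\le A^k(\delta+\delta'). \tag{2}$$

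Their $k$-step Jacobians $J,J'$ are products of matrices $\operatorname{diag}(f'(a(t)))W$. Replacing the factors one at a time gives, for $k\gg\log N$,

$$\|J-J'\|_{\rm op}\le Ck\sqrt N A^{2k}(\delta+\delta')\le A^{3k}(\delta+\delta'). \tag{3}$$

Closest in spirit to the present work are the control of chaos [13] and the targeting of low dimensional chaotic systems by small perturbations [14, 15]. The number of states available to a controller is related to Lyapunov exponents, in linear response, in [16]. A capacity quadratic in the number of real parameters is known for specially designed networks [17]. We are not aware of corresponding results for (1).

## III. Variations around the input.

### A. The source.

The source is a random sequence $r(t)\in\mathbb R^K$, independent of the weights. Its magnitudes $|r(t)|$ are i.i.d., with a bounded law that does not depend on $N$. Its directions are arbitrary. This includes $r=0$, a scalar source uniform on an interval, and sources of constant magnitude. The last case gives the steady collective variable of [2].

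### B. Admissible inputs.

Fix $b>0$. An input is *admissible* if $|s(t)-r(t)|\le b$ for all $t$. It may depend in any way on $W$, $U$ and the whole source. Admissible inputs are bounded by $B=b+\operatorname{ess\,sup}|r(0)|$, as are all the inputs considered below.

For $0\le b'\le b$ we define the shortened source

$$r_{b'}(t)=\bigl(1-b'/|r(t)|\bigr)_+\,r(t).$$

At every time, $r_b$ has the smallest magnitude among admissible inputs.

## IV. Mean field approximation.

### A. Mean field equations.

Let $Z_1$ be a standard Gaussian and $F(q)=\mathbb E f(\sqrt qZ_1)^2$. The theory of [2] predicts $\|a(t)\|^2\approx\Sigma_s^2(t)$, where

$$\Sigma_s^2(t)=g^2\sigma^2(t)+|s(t)|^2,\qquad \sigma^2(t+1)=F(\Sigma_s^2(t)),\qquad\sigma^2(0)=\|x^\circ\|^2 . \tag{4}$$

It also predicts that small perturbations grow by the factor $e^{h_s(t)}$ at step $t$, where

$$h_s(t)=h(\Sigma_s^2(t)),\qquad h(q)=\tfrac12\log\bigl(g^2\,\mathbb E f'(\sqrt qZ_1)^2\bigr). \tag{5}$$

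The function $F$ is increasing and $h$ is decreasing. Both are Lipschitz on compact subsets of $(0,\infty)$. By monotonicity, every admissible input satisfies $h_s(t)\le h_{r_b}(t)$.

### B. Solution of the mean field equations.

Since $F(q)/q\to1$ as $q\to0$ and $g>1$, we can fix $\kappa\in(0,\|x^\circ\|^2]$ with $F(g^2\kappa)>\kappa$.

**Lemma 1.** *Let $\sigma^2$ obey the recursion in (4). Let $v(t)\in[0,1]$ obey it with an error at most $\eta$ at each step at which $v(t)\ge\kappa$. If $\eta$ is small enough and both sequences start in $[\kappa,1]$, they remain there, and*

$$|v(t)-\sigma^2(t)|\le C\eta+Ce^{-ct}|v(0)-\sigma^2(0)| .$$

*Proof.* The interval is preserved if $\eta\le F(g^2\kappa)-\kappa$. For $a>0$ we have $af'(a)<f(a)$, so $qF'(q)<F(q)$. By compactness $qF'(q)/F(q)\le1-c$ on $[g^2\kappa,g^2+B^2]$. Each step is thus a contraction by $1-c$ in the variable $\log\sigma^2$. Summing the errors gives the bound. ∎

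The lemma also covers small changes of the input. It shows that a sum of $h_s(t)$ over any time interval changes by at most $C$ when the initial variance, or one input magnitude, is changed.

For the input $r_{b'}$, the recursion therefore approaches a stationary solution exponentially fast. Let $\lambda_{b'}$ be the stationary mean of $h$. It is continuous in $b'$, and $\lambda_0$ is the Lyapunov exponent of [2] in logarithmic form. McDiarmid's inequality gives, for every interval $I$ of $k$ steps,

$$\mathbb P\Bigl(\Bigl|\sum_{t\in I}h_{r_{b'}}(t)-\lambda_{b'}k\Bigr|>\varepsilon k\Bigr)\le C_\varepsilon e^{-c_\varepsilon k}. \tag{6}$$

For an input of constant magnitude $\rho$, $\Sigma^2(t)$ converges to a value $q_\rho$. Put $\chi(\rho)=h(q_\rho)$, a continuous decreasing function, and define

$$\lambda_b^*=\chi(\rho_{\min}),\qquad\rho_{\min}=\operatorname{ess\,inf}|r_b(0)| .$$

This is the exponent during the quietest stretches of $r_b$, and $\lambda_b\le\lambda_b^*$. The strict Gaussian Poincaré inequality gives $q_0=g^2F(q_0)<q_0e^{2h(q_0)}$, so $\chi(0)>0$.

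### C. The lifetime of the mean field equations.

For a tolerance $\theta>0$, define the lifetime

$$\tau_\theta=\inf\Bigl\{t:\ \bigl|\|a(t)\|^2-\Sigma_s^2(t)\bigr|>\theta\ \text{ for some admissible }s\Bigr\}.$$

The prediction $\Sigma_s^2$ is computed from the input actually applied.

**Theorem 1.** *In each case below there are $\theta_0,c,C>0$ such that, for every fixed $\theta\in(0,\theta_0]$, the conclusion holds w.h.p.*

*(a) If $\lambda_b>0$, then $c\theta\sqrt{N/K}\le\tau_\theta\le C\theta\sqrt{N/K}$.*

*(b) If $\lambda_b<0<\lambda_b^*$, then $c\theta\sqrt{N/K}\le\log\tau_\theta\le C\theta\sqrt{N/K}$.*

*(c) If $\lambda_b^*<0$, then $\tau_\theta=\infty$.*

For a source of constant magnitude, $\lambda_b=\lambda_b^*$, so increasing its strength leads directly from (a) to (c). For a scalar source uniform on $[-\xi,\xi]$, we have $\lambda_b\to-\infty$ as $\xi\to\infty$, while $\lambda_b^*=\chi(0)>0$. Such a source reaches (b) and never reaches (c).

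Let $H(T)$ be the logarithm of the largest number of states $x(T)$ that are produced by admissible inputs and lie at mutual distances at least $1/N$.

**Theorem 2.** *If $\log N\ll T\ll\sqrt{N/K}$, then $H(T)/(KT^2)\to\frac12\max(\lambda_b,0)$ in probability.*

Finally, let $v_1,\dots,v_m\in\mathbb R^N$ be readout vectors with i.i.d. $\mathcal N(0,1/N)$ entries, independent of the network. An input *writes* the pattern $\xi\in\{\pm1\}^m$ at time $T$ if $\xi_j\,v_j\cdot x(T)>0$ for all $j$.

**Theorem 3.** *Let $r=0$ and*

$$T_*=\sqrt{\frac{2m\log2}{K\chi(0)}} .$$

*For each $\varepsilon\in(0,1)$ there is $c>0$ such that the following hold w.h.p. when $K\log^2N\ll m\le cN$.*

*(a) At time $\lceil(1+\varepsilon)T_*\rceil$, every pattern is written by some input with $\sup_t|s(t)|\le1/N$.*

*(b) At time $\lfloor(1-\varepsilon)T_*\rfloor$, admissible inputs write at most $2^{(1-\varepsilon/2)m}$ patterns.*

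In a linear network the reachable states lie in an affine space of dimension at most $KT$, so writing every pattern requires $T\ge m/K$.

## V. From fixed weights to the mean field equations.

### A. Typical subspaces.

We call a subspace $V\subset\mathbb R^N$ *$\eta$-typical* if, for all $y,y'\in V$ and $s,s'\in\mathbb R^K$, there are $p,p',Y_1,\dots,Y_N\in\mathbb R^2$ with three properties:

- The vectors $p,p'$ have the same Gram matrix as $(y,s),(y',s')$ for the product $g^2\langle y,y'\rangle+s\cdot s'$.
- The vectors $a=Wy+Us$ and $a'=Wy'+Us'$ have entries $a_i=p\cdot Y_i$ and $a_i'=p'\cdot Y_i$.
- A uniformly chosen point $Y$ among the $Y_i$ can be coupled to a standard Gaussian $Z\in\mathbb R^2$ so that $\mathbb E|Y-Z|^2\le\eta^2$.

The next lemma combines Gaussian conditioning [18, 19] with the fact that all plane projections of a large Gaussian cloud are nearly Gaussian [20, 21].

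**Lemma 2.** *Fix $\eta\in(0,1]$ and let $k=o(N)$. Suppose that each of $y_1,\dots,y_k$ is a measurable function of $U$ and of the images under $W$ of its predecessors. For large $N$, their span is $\eta$-typical with probability at least $1-e^{-\eta^2N/4}$.*

*Proof.* Apply Gram–Schmidt to obtain Euclidean orthonormal vectors $e_1,\dots,e_k$, choosing a new direction by a fixed rule whenever $y_j$ supplies none. Given $U,We_1,\dots,We_{j-1}$, the vector $e_j$ is determined, and $W$ keeps its Gaussian law on the orthogonal complement of $e_1,\dots,e_{j-1}$. Hence

$$\Gamma=\bigl[\sqrt NWe_1/g,\ \dots,\ \sqrt NWe_k/g,\ U\bigr]$$

has i.i.d. standard Gaussian entries. For $y$ in the span, $Wy+Us$ is the image under $\Gamma$ of $\bigl((g\,e_j\cdot y/\sqrt N)_j,s\bigr)$. This vector has squared length $g^2\|y\|^2+|s|^2$.

For a matrix $P$ with two orthonormal columns, let $w(P)$ be the quadratic Wasserstein distance between the empirical law of the rows of $\Gamma P$ and the standard Gaussian. It suffices to show that $\sup_Pw(P)\le\eta$.

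For fixed $P$, the mean of $w(P)$ tends to zero and does not depend on $P$. Moreover $w(P)$ is $N^{-1/2}$-Lipschitz in $\Gamma$ for the Frobenius norm. Thus

$$\mathbb P(w(P)>3\eta/4)\le e^{-(9/32-o(1))\eta^2N}.$$

The matrices $P$ have an $\eta/20$-net of size $(C/\eta)^{2(k+K)}=e^{o(N)}$. Outside an event of probability $e^{-N/2}$ we have $\|\Gamma\|_{\rm op}\le3\sqrt N$, and then $w$ is $3$-Lipschitz in $P$. A union bound completes the proof. ∎

In an $\eta$-typical subspace, for bounded $p,p'$, the coupling gives

$$\langle a,a'\rangle=p\cdot p'+O(\eta),\qquad\langle f(a),f(a')\rangle=\mathbb Ef(p\cdot Z)f(p'\cdot Z)+O(\eta). \tag{7}$$

By Lemma 1, as long as a trajectory lies in such a subspace, with $\eta$ small,

$$\|x(t)\|^2\ge\kappa,\qquad\bigl|\|x(t)\|^2-\sigma^2(t)\bigr|+\bigl|\|a(t)\|^2-\Sigma_s^2(t)\bigr|\le C\eta . \tag{8}$$

The constant does not grow with $t$.

In particular, any given bounded causal feedback rule, using $U$ and the observed states, obeys the mean field equations w.h.p. for $o(N)$ steps. The earlier failure in Theorem 1(a) requires more knowledge of $W$ than the trajectory reveals.

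### B. One step of two trajectories.

A perturbation parallel to the state grows more slowly than (5) predicts. For lower bounds we therefore use the transverse distance $d(y,y')=\min_{\mu\in\mathbb R}\|y'-\mu y\|$.

**Lemma 3.** *For each $\varepsilon>0$ there are $\delta,\eta_0>0$ with the following property. Let $y,y'$ lie in an $\eta$-typical subspace, with $\eta\le\eta_0$ and $\|y\|^2,\|y'\|^2\in[\kappa/2,2]$. Let $|s|,|s'|\le B$. Put $z=f(Wy+Us)$ and $q=g^2\|y\|^2+|s|^2$, and define $z',q'$ likewise. Then*

$$\|z-z'\|\le e^{h(\min(q,q'))+\varepsilon}\bigl(\|y-y'\|+|s-s'|\bigr), \tag{9}$$

$$d(z,z')\ge e^{h(q)-\varepsilon}\min\bigl(d(y,y'),\delta\bigr), \tag{10}$$

$$d(z,z')\ge\delta|s-s'|\qquad\text{if }y=y'\text{ and }|s-s'|\le\delta . \tag{11}$$

*Proof.* Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable. Put $\ell(q)=e^{h(q)}/g$ and $\psi(Z)=f(p'\cdot Z)-f(p\cdot Z)$.

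*Comparison with the Gaussian.* We have $\psi(Z)=((p'-p)\cdot Z)\,G(Z)$, where

$$G(Z)=\int_0^1f'\bigl((p+u(p'-p))\cdot Z\bigr)\,du .$$

The function $G$ is $C$-Lipschitz with values in $[0,1]$, so $\mathbb E|G(Y)-G(Z)|^4\le C\eta^2$. Hölder's inequality gives

$$\|\psi(Y)-\psi(Z)\|_2\le C\sqrt\eta\,|p-p'| . \tag{12}$$

The error is proportional to the separation, however small that is.

*Upper bound.* Suppose $q\le q'$, and let $\omega$ be the cosine of the angle between $p$ and $p'$. Let $\alpha_k,\alpha_k'$ be the normalized Hermite coefficients of $f(\sqrt qZ_1)$ and $f(\sqrt{q'}Z_1)$. Then

$$\|\psi(Z)\|_2^2=\sum_k(\alpha_k-\alpha_k')^2+2\sum_k\alpha_k\alpha_k'(1-\omega^k).$$

The first sum is at most $(\sqrt{q'}-\sqrt q)^2\,\mathbb E[Z_1^2f'(\sqrt qZ_1)^2]$. The two factors in this expectation are monotone in $|Z_1|$ in opposite directions, so the expectation is at most $\ell(q)^2$.

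For the second term, use $0\le1-\omega^k\le k(1-\omega)$, the identity $\sum_kk\alpha_k^2=q\ell(q)^2$ and Cauchy–Schwarz. They bound it by $2(1-\omega)\sqrt{qq'}\,\ell(q)^2$. Adding the two bounds gives $\|\psi(Z)\|_2\le\ell(q)|p-p'|$. Together with (12) this proves (9).

*Lower bounds.* Since $f$ is odd, changing the sign of $(y',s')$ leaves the transverse distances unchanged. We may thus assume $D:=|p-p'|\le|p+p'|$. Put

$$\Delta=\min_\mu\|f(p'\cdot Z)-\mu f(p\cdot Z)\|_2 .$$

Choose coordinates with $p=(\sqrt q,0)$ and $p'-p=(p_1,p_2)$. Then $|p_2|\ge g\,d(y,y')$. Taylor's formula gives

$$\psi(Z)=f'(\sqrt qZ_1)(p_1Z_1+p_2Z_2)+O(D^2)$$

in $L^2$. The term containing $Z_2$ is orthogonal to all functions of $Z_1$, so

$$\Delta=\bigl(p_1^2k(q)^2+p_2^2\ell(q)^2\bigr)^{1/2}+O(D^2). \tag{13}$$

Here $k(q)$ is the $L^2$ distance from $Z_1f'(\sqrt qZ_1)$ to the multiples of $f(\sqrt qZ_1)$. It is continuous, and it is positive because $f$ is not a power function.

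It follows that $\Delta\ge cD$ for small $D$. The same bound holds for all $D$ by compactness, because $\Delta=0$ forces $D=0$. Indeed, if $f(p'\cdot Z)=\mu f(p\cdot Z)$ identically, then differentiation at zero gives $p'=\mu p$, and the limit at infinity gives $|\mu|=1$.

In the definitions of both $\Delta$ and $d(z,z')$, the minimizer satisfies $|\mu-1|\le CD$. Hence (12) and the coupling give

$$|d(z,z')-\Delta|\le C\sqrt\eta\,D\le C\sqrt\eta\,\Delta .$$

Choose $D_1$ and $\eta_0$ small. If $D\le D_1$, the remainder in (13) is at most $CD_1\Delta$, and therefore $d(z,z')\ge e^{-\varepsilon}g\ell(q)\,d(y,y')$. If $D>D_1$, then $d(z,z')\ge cD_1$. Since $e^{h(q)}\le g$, this proves (10) for small $\delta$. In the situation of (11) we have $D=|s-s'|$, and $d(z,z')\ge cD$. ∎

## VI. Stability.

A union bound can cover all inputs only over a time of order $n$. To go further we show that, under contraction, the state is determined to very high precision by a window of that length. Every window reuses the same weights, so one union bound then serves for all times.

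Cut time into blocks $[jL,(j+1)L)$. Given $\gamma>0$, call a block *stable* for $s$ if the sum of $h_s(t)$ over it is at most $-\gamma L$.

**Proposition 1.** *For each $\gamma>0$ there are $\theta_1,c_1>0$ and an integer $M$ with the following property. Fix $\theta\in(0,\theta_1]$ and put $L=\lfloor c_1\theta n\rfloor$. W.h.p., for every $j\ge0$, every input bounded by $B$ whose blocks $0,\dots,j-1$ are stable, and every $t$ in block $j$:*

*(i) $\bigl|\|a(t)\|^2-\Sigma_s^2(t)\bigr|\le\theta$.*

*(ii) Resetting the state to $x^\circ$ at time $(j-M)_+L$ changes $a(t)$ by $o(1)$, uniformly in $s$, $j$ and $t$.*

*Proof.* Take $M=\lceil10\log A/\gamma\rceil$, $\varepsilon=\gamma/8$ and $\eta=\theta/C_0$, with $C_0$ a large constant.

*The good event.* Choose a net of the input sequences of length $(M+1)L$, with precision $A^{-(M+7)L}$ at every step. Its cardinality is at most $e^{CKL^2}$, where $C$ depends on $M$. For each sequence in the net, each $i\le N$ and each $l\le M$, generate the following vectors:

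- the trajectory started from $x^\circ$ at time $0$;
- the trajectory started from $x^\circ$ at time $L$;
- the tangent vectors along the first trajectory, started from the $i$th basis vector at time $lL$.

These are $O(L)$ vectors generated as in Lemma 2. Since $KL^2\le c_1^2\theta^2N$, all their spans are $\eta$-typical w.h.p. if $c_1$ is small. The choice of $c_1$ does not depend on $\theta$. The rest of the proof is deterministic.

*Reference trajectories.* Fix $s$ and $j$. The reference trajectory starts from $x^\circ$ at time $t_0=(j-M)_+L$ and is driven by $s$. Let $z_j$ be its state at time $jL$.

Approximate $s$ on $[t_0,t_0+(M+1)L)$ by a sequence $\hat s$ from the net. By (2), the resulting trajectory $\hat x$ stays within $A^{-6L}$ of the reference trajectory. By (7) and Lemma 1,

$$\bigl|g^2\|\hat x(t)\|^2+|\hat s(t)|^2-\Sigma_s^2(t)\bigr|\le C\eta+Ce^{-c(t-t_0)} . \tag{14}$$

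The last term is absent if $t_0=0$. The same bound, with $t_0+L$ in place of $t_0$, holds for the trajectory started one block later. Hence, if $\theta_1$ is small, the product of the factors in (9) over a stable block is at most $e^{-\gamma L/2}$.

*Local contraction.* Suppose that blocks $0,\dots,j$ are stable. Let $\Phi_j$ be the evolution map of block $j$ with input $s$. Letting $y'\to y$ in (9) gives the corresponding bound for tangent vectors. Thus every column of the Jacobian of block $j$ along $\hat x$ has Euclidean length at most $e^{-\gamma L/2}$. Its operator norm is at most $\sqrt Ne^{-\gamma L/2}=o(1)$. By (3), $\Phi_j$ is $\frac12$-Lipschitz on the ball of radius $A^{-4L}$ about $z_j$.

*Change of reference.* If $j<M$, then $\Phi_j(z_j)=z_{j+1}$. Otherwise these two states are the endpoints of trajectories started at $t_0$ and $t_0+L$, which share $M$ stable blocks. By (9),

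$$\|\Phi_j(z_j)-z_{j+1}\|\le2e^{-\gamma ML/2}+2A^{-6L}\le\tfrac12A^{-4L}.$$

By induction, $\|x(jL)-z_j\|\le A^{-4L}$ whenever blocks $0,\dots,j-1$ are stable. Applying (2) during block $j$ proves (ii). Statement (i) then follows from (7) and (14), because either $t_0=0$ or $t-t_0\ge ML$. ∎

## VII. Instability.

Let $\bar s$ be a deterministic input, and let $\log N\ll T\le T_1=o(N)$. We assume that the last $T$ steps before $T_1$ are chaotic, in the sense that for some $\lambda>0$ and $Q\ge0$,

$$\sum_{t=T_1-k}^{T_1-1}h_{\bar s}(t)\ge\lambda k-Q\qquad(0\le k\le T). \tag{15}$$

The probability estimates in this section are uniform in $\bar s$. They can therefore be applied conditionally on the source.

### A. Exponentially many separated states.

**Proposition 2.** *Fix $\lambda>0$ and $0<\varepsilon\le\lambda/4$. There is $\delta>0$ such that, for every sufficiently small $\eta$, the following holds for some $\alpha_0>0$. Assume (15), $|\bar s(t)|\le B-1/N$ and $T\le\alpha_0n$. There is a deterministic set $S$ of inputs, all within $1/N$ of $\bar s$, with*

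$$\log|S|=(\lambda/2-\varepsilon+o(1))KT^2 .$$

*W.h.p., any two of the corresponding trajectories lie in a common $\eta$-typical subspace up to time $T_1$ and satisfy*

$$d(x(T_1),x'(T_1))\ge\delta e^{-Q}.$$

*The constants do not depend on $Q$.*

*Proof.* For $0\le k<T$, choose a maximal $e^{-(\lambda-2\varepsilon)k}$-separated subset of the ball of radius $1/N$ about $\bar s(T_1-k-1)$. By comparison of volumes, the logarithm of its size is $K((\lambda-2\varepsilon)k+O(\log N))$. Let $S$ consist of all inputs that take values in these sets at these times and equal $\bar s$ at other times. Summing over $k$ gives the stated size.

There are at most $e^{\lambda\alpha_0^2N}$ pairs of inputs. If $\lambda\alpha_0^2\le\eta^2/8$, Lemma 2 shows that w.h.p. every pair of trajectories spans an $\eta$-typical subspace.

For one such pair write $d_t=d(x(t),x'(t))$. If $\eta$ is small, (8) and (10) give

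$$d_{t+1}\ge e^{h_{\bar s}(t)-2\varepsilon}\min(d_t,\delta).$$

Let $T_1-k-1$ be the first time at which the two inputs differ. The states agree at that time, so (11) gives $d_{T_1-k}\ge\delta e^{-(\lambda-2\varepsilon)k}$. Iterating and using (15), we obtain

$$d_{T_1}\ge\min\Bigl(d_{T_1-k}\,e^{(\lambda-2\varepsilon)k-Q},\ \min_{0\le l\le k}\delta e^{(\lambda-2\varepsilon)l-Q}\Bigr)\ge\delta e^{-Q}.\qquad∎$$

### B. Moving the collective variable.

The states just constructed depend on $W$, and they all obey (8). To violate the mean field equation we need a part of $W$ that is independent of them. The component of $W$ along an input vector can play this role, because it acts as a feedback that the input can cancel.

**Proposition 3.** *Fix $\lambda,\beta>0$ and $Q\ge0$. There are $\alpha_1,c_2>0$ such that the following holds for every fixed $\alpha\in(0,\alpha_1]$. Assume (15) with $T=\lfloor\alpha n\rfloor$, and $|\bar s(t)|\le B-2\beta$. Then w.h.p. some input with $\sup_t|s(t)-\bar s(t)|\le2\beta$ satisfies*

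$$\bigl|\|a(T_1)\|^2-\Sigma_s^2(T_1)\bigr|\ge c_2\alpha .$$

*Proof.* Let $e$ be the first basis vector of $\mathbb R^K$, let $u=Ue$, and let $\Pi$ be the orthogonal projection onto $u$. With an independent copy $\widetilde W$ of $W$, define

$$W'=(I-\Pi)W+\Pi\widetilde W,\qquad X(y)=\langle u,Wy\rangle .$$

The pair $(W',U)$ has the same law as $(W,U)$. Given $(W',U)$, the linear process $X$ is centered Gaussian with variance $g^2\|u\|^2\|y\|^2/N$. Also $\|u\|\to1$ in probability, and

$$Wy=W'y+\varphi(y)u,\qquad\varphi(y)=\frac{X(y)-\langle u,W'y\rangle}{\|u\|^2}. \tag{16}$$

Apply Proposition 2 to the network $(W',U)$, with $\varepsilon=\lambda/4$. For $s'\in S$ with trajectory $x'$, put

$$s(t)=s'(t)-\varphi(x'(t))\,e\qquad(t<T_1).$$

By (16), the original network driven by $s$ follows exactly the trajectory $x'$.

These corrections are small. By (7), applied to $(x'(t),0)$ and $(0,e)$, we have $|\langle u,W'x'(t)\rangle|\le C\eta$. There are at most $T_1|S|\le e^{C\alpha^2N}$ states $x'(t)$ involved. A Gaussian union bound shows that w.h.p. $|X(x'(t))|\le C\alpha$ for all of them. Taking first $\eta$ and then $\alpha_1$ small gives $|\varphi(x'(t))|\le\beta$, and hence $|s(t)-\bar s(t)|\le2\beta$.

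The final states are $\delta e^{-Q}$-separated. Conditionally on $(W',U)$, Sudakov's minoration gives

$$\mathbb E\max_{s'\in S}X(x'(T_1))\ge c\,\delta e^{-Q}\sqrt{\frac{\log|S|}N}\ge2c_3\alpha$$

for a constant $c_3>0$. The maximum has fluctuations $O(N^{-1/2})$ by Gaussian concentration. So w.h.p. one of the final states $y$ satisfies $X(y)\ge c_3\alpha$.

Drive the original network to $y$, and compare the two final inputs $\bar s(T_1)\pm\beta e$. Their mean field predictions differ by $4\beta\,e\cdot\bar s(T_1)$. The true values of $\|a(T_1)\|^2$ differ by

$$4\beta\,\langle u,Wy+U\bar s(T_1)\rangle=4\beta X(y)+4\beta\,e\cdot\bar s(T_1)+o(1).$$

One of the two errors is therefore at least $2\beta c_3\alpha-o(1)$. We take $c_2=\beta c_3$. ∎

## VIII. The three regimes.

We now prove Theorem 1. For the upper bounds we use Proposition 3 with $\bar s=r_{b-2\beta}$, where $0<\beta\le b/3$. Every input within $2\beta$ of $\bar s$ is admissible. We set $\alpha=2\theta/c_2$ and $T=\lfloor\alpha n\rfloor$.

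### A. Chaos on average.

Proposition 1 makes no stability assumption for $j=0$. With $\gamma=1$, say, it gives $\tau_\theta\ge\lfloor c_1\theta n\rfloor$.

Suppose $\lambda_b>0$, and choose $\beta$ so that $\lambda:=\lambda_{b-2\beta}/2>0$. Let $T_1$ maximize

$$R(t)=\sum_{u<t}(h_{\bar s}(u)-\lambda)$$

on $[0,2T]$. By (6), $\max_{t\le2T}|R(t)-\lambda t|=o(T)$ in probability, so $T_1\ge T$ w.h.p. The maximizing property is (15) with $Q=0$. Proposition 3 produces an error at least $2\theta$ at time $T_1$. Hence $\tau_\theta\le2T$, which proves (a).

### B. Stability with chaotic episodes.

Suppose $\lambda_b<0<\lambda_b^*$, and take $\gamma=|\lambda_b|/2$. By (6) there is $c_4>0$ such that w.h.p. all blocks beginning before time $e^{c_4L}$ are stable for $r_b$. They are then stable for every admissible input. Proposition 1 gives the lower bound in (b).

For the upper bound, choose $\beta$ so that $\lambda:=\chi(\rho_{\min}+3\beta)>0$. Call a time *quiet* if $|r_b(t)|\le\rho_{\min}+\beta$. This has some probability $\pi>0$. Among the first $\lceil N\pi^{-T}\rceil$ consecutive intervals of length $T$, w.h.p. one is entirely quiet. Let $[t_1-T,t_1)$ be the first such interval. Then $t_1$ depends only on the source, and $t_1\le e^{CT}$.

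On this interval $|\bar s(t)|\le\rho_{\min}+3\beta$. Monotonicity and Lemma 1 give (15) at its endpoint, with a constant $Q$, whatever the variance at its beginning.

Now use Proposition 1 with the fixed tolerance $\theta_1$, so that $L=\lfloor c_1\theta_1n\rfloor$. If $\theta$ is small enough, then $T\le L$ and $t_1<e^{c_4L}$. Put $t_0=(\lfloor t_1/L\rfloor-M)_+L$. We have

$$T\le t_1-t_0\le(M+1)L=o(N).$$

Proposition 3 therefore applies to the network started from $x^\circ$ at time $t_0$. It gives an admissible input on $[t_0,t_1]$ with error at least $2\theta$ at time $t_1$.

Apply this input to the original network, using $r$ before $t_0$. By Proposition 1(ii), the true variances of the original and restarted networks at time $t_1$ differ by $o(1)$. By Lemma 1, so do their mean field predictions. Thus $\tau_\theta\le t_1\le e^{C\theta n}$, which proves (b).

### C. Uniform stability.

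Suppose $\lambda_b^*<0$. Almost surely, every admissible input has $|s(t)|\ge\rho_{\min}$ at all times. The sum of $h_s$ over any block is then at most $\lambda_b^*L+C$. All blocks are stable with $\gamma=|\lambda_b^*|/2$, and Proposition 1 gives $\tau_\theta=\infty$. This completes the proof of Theorem 1. ∎

## IX. Reachable states.

### A. Entropy.

We prove Theorem 2. Fix $\varepsilon>0$ and $b'\le b$. W.h.p.,

$$\Bigl|\sum_{t=T-k}^{T-1}h_{r_{b'}}(t)-\lambda_{b'}k\Bigr|\le\varepsilon k+\tfrac12\log N\qquad(0\le k\le T). \tag{17}$$

For $k\le c\log N$ this holds because the terms are bounded. For larger $k$ it follows by summing (6).

For the lower bound we may assume $\lambda_b>0$ and $\varepsilon$ small. Choose $b'<b$ with $\lambda_{b'}\ge\lambda_b-\varepsilon$. Apply Proposition 2 with $\bar s=r_{b'}$, $T_1=T$, $\lambda=\lambda_b-2\varepsilon$ and $Q=\frac12\log N$. The inputs are admissible, and their final states are separated by $\delta/\sqrt N\ge1/N$. Hence

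$$H(T)\ge(\lambda_b/2-2\varepsilon+o(1))KT^2 .$$

For the upper bound put $\lambda_+=\max(\lambda_b,0)$. We prove a slightly stronger statement. If $\log N\ll T\le c_\varepsilon n$, then w.h.p. the reachable states are covered by at most

$$\exp\bigl((\lambda_+/2+2\varepsilon)KT^2\bigr) \tag{18}$$

balls of radius $N^{-3}$, whose centers have squared norm at least $\kappa$.

Choose a net of admissible inputs with precision $A^{-2T}$. It has at most $e^{CKT^2}$ elements. Fix $\eta$ small in terms of $\varepsilon$, and then $c_\varepsilon$ small. By Lemma 2, w.h.p. every pair of trajectories from the net spans an $\eta$-typical subspace.

For $1\le k\le T$, partition the admissible values at time $T-k$ into cells of diameter at most $N^{-5}e^{-(\lambda_++3\varepsilon)k}$. At most $(CN^5e^{(\lambda_++3\varepsilon)k})^K$ cells are needed. The number of sequences of cells is therefore bounded by (18).

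Suppose that two inputs from the net have the same sequence of cells. By (8), (9), (17) and the inequality $h_s\le h_{r_b}$,

$$\|x(T)-x'(T)\|\le\sum_{k=1}^TN^{-5}e^{-(\lambda_++3\varepsilon)k}\exp\Bigl(\sum_{t=T-k}^{T-1}\bigl(h_{r_b}(t)+2\varepsilon\bigr)\Bigr)\le TN^{-9/2}\le N^{-4}.$$

By (2), every reachable state is within $A^{-T}$ of a state produced by the net. Choosing one center for each occupied sequence of cells gives the covering. Each ball contains at most one point of a $1/N$-separated set, and Theorem 2 follows. ∎

### B. Writing patterns.

We prove Theorem 3. Here $\lambda_b=\chi(0)$, and the assumptions on $m$ give $\log N\ll T_*\le C\sqrt c\,n$.

*Part (b).* Use (18) with a sufficiently small error parameter. The reachable states are then covered by at most $2^{(1-\varepsilon)m}$ balls, chosen independently of the readouts. W.h.p. $|v_j|\le2$ for all $j$. Inside a ball, each readout then differs from its value at the center by at most $N^{-2}$.

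At a given center, the events $|v_j\cdot x|\le N^{-2}$ are independent and have probability at most $CN^{-2}$. The probability that $\varepsilon m/2$ or more of them occur at some center is at most $4^m(CN^{-2})^{\varepsilon m/2}=o(1)$. Each ball thus accounts for at most $2^{\varepsilon m/2}$ patterns, which proves (b).

*Part (a).* Fix a small $\nu>0$. Apply Proposition 2 with $\bar s=0$ and $\lambda=\chi(0)$, ending a constant number $k_0$ of steps before the prescribed time. By Lemma 1, (15) holds with a constant $Q$. Since $(1+\varepsilon)^2>1+\varepsilon$, we can arrange that

$$|S|\ge2^{(1+\varepsilon)m}.$$

The cosine $\omega$ of the angle between any two resulting states satisfies $|\omega|\le\omega_0$, where $\omega_0<1$ does not depend on $\eta$ or $k_0$.

Run the last $k_0$ steps with zero input, and include them in the application of Lemma 2. By (7) and (8), each such step replaces $\omega$ by

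$$\frac{\sum_k\alpha_k^2\omega^k}{\sum_k\alpha_k^2}+O(\eta),$$

where the $\alpha_k$ are the Hermite coefficients of $f(\sqrt{q_0}Z_1)$. The fraction is the correlation map of [22]. Only odd $k$ occur, and some $k>1$ occurs. The map therefore strictly reduces $|\omega|$ for $0<|\omega|<1$. Choosing first $k_0$ and then $\eta$, we obtain final states with all pairwise cosines at most $\nu$.

We use the following case of Gordon's inequality [23]. For a centered Gaussian array $X_{sj}$, the probability of $\bigcap_s\bigcup_j\{X_{sj}\ge0\}$ does not decrease when covariances between different rows increase and those within rows stay fixed.

Fix a pattern $\xi$, let $x_s$ be the final state for $s\in S$, and put $X_{sj}=-\xi_j\,v_j\cdot x_s/\|x_s\|$. The event above says that no input in $S$ writes $\xi$. Compare this array with $\sqrt\nu\,G_j+\sqrt{1-\nu}\,Z_{sj}$, where all the $G_j$ and $Z_{sj}$ are independent standard Gaussians. With $\Psi$ the standard Gaussian distribution function,

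$$\mathbb P(\xi\text{ is not written})\le\mathbb E\exp\Bigl(-|S|\prod_{j=1}^m\Psi\bigl(-\sqrt{\nu/(1-\nu)}\,G_j\bigr)\Bigr).$$

We have $|G|\le3\sqrt m$ outside an event of probability $e^{-2m}$. Also $\log\Psi(-u)\ge-\log2-C(|u|+u^2)$. When $|G|\le3\sqrt m$, the product is thus at least $2^{-m}e^{-C\sqrt\nu\,m}$. For $\nu$ small enough in terms of $\varepsilon$,

$$\mathbb P(\xi\text{ is not written})\le e^{-2m}+\exp(-2^{\varepsilon m/2}).$$

The sum over all $2^m$ patterns tends to zero, which proves (a). ∎

## X. Conclusion.

For the networks studied here, the mean field equations determine their own range of validity. The two exponents $\lambda_b$ and $\lambda_b^*$, both computed from the scalar recursion, decide whether the lifetime under worst-case inputs is of order $\sqrt{N/K}$, exponential in that quantity, or infinite. The distinction drawn in [2] between a steady and a fluctuating collective variable has a sharp consequence, since only a fluctuating variable allows the intermediate regime. The Lyapunov exponent also measures how fast information can be written into the network.

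The steering results establish that suitable inputs exist. These inputs require exponentially fine precision, and we give no efficient method for finding them. Dynamical noise, unbounded sources and the boundaries $\lambda_b=0$ and $\lambda_b^*=0$ are not covered by Theorem 1. At $\lambda_b=0$ with a fluctuating source, the logarithmic amplification behaves like a centered random walk. This suggests an entropy of order $KT^{3/2}$ and a lifetime of order $(N/K)^{2/3}$, which we leave as a conjecture.

## References

[1] H. Jaeger, GMD Report 148 (2001).

[2] M. Massar and S. Massar, Phys. Rev. E **87**, 042809 (2013); arXiv:1210.8260.

[3] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[4] L. Molgedey, J. Schuchhardt and H. G. Schuster, Phys. Rev. Lett. **69**, 3717 (1992).

[5] K. Rajan, L. F. Abbott and H. Sompolinsky, Phys. Rev. E **82**, 011903 (2010).

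[6] G. Wainrib and M. N. Galtier, Neural Networks **76**, 39 (2016).

[7] D. G. Clark, arXiv:2610.12426 (2026).

[8] H. A. Wang and W. P. Dai, arXiv:2610.14922 (2026).

[9] O. Moynot and M. Samuelides, Probab. Theory Relat. Fields **123**, 41 (2002).

[10] G. Reeves, arXiv:2508.10782 (2025).

[11] G. Li and Y. Wei, arXiv:2208.03313 (2022).

[12] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford, 2013); R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).

[13] E. Ott, C. Grebogi and J. A. Yorke, Phys. Rev. Lett. **64**, 1196 (1990).

[14] T. Shinbrot, E. Ott, C. Grebogi and J. A. Yorke, Phys. Rev. Lett. **65**, 3215 (1990).

[15] E. J. Kostelich, C. Grebogi, E. Ott and J. A. Yorke, Phys. Rev. E **47**, 305 (1993).

[16] S. Tiomkin, I. Nemenman, D. Polani and N. Tishby, arXiv:2301.00005.

[17] P. Koiran and E. D. Sontag, J. Comput. Syst. Sci. **54**, 190 (1997).

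[18] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[19] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[20] P. Diaconis and D. Freedman, Ann. Statist. **12**, 793 (1984).

[21] A. Montanari and K. Zhou, arXiv:2206.06526 (2022).

[22] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli, Advances in Neural Information Processing Systems **29** (2016).

[23] Y. Gordon, Israel J. Math. **50**, 265 (1985).
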